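\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}_n}
\newcommand{\C}{\mathcal{C}_n}
\newcommand{\Risk}{\mathcal{R}_n}
\newcommand{\Z}{\mathcal{Z}_n}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Minimax Limits for Testing Community Structure in Weighted Networks with Unknown Weight Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted network with two communities, the weights within and between communities follow different laws. Yuan and Shang showed that, for known laws in a fixed exponential family, the communities become detectable when a signal strength $\lambda$ exceeds one. We determine the sharp limit when the laws are unknown. (a) For an exponential family of dimension $m$ on $n$ nodes with $m/n\to\alpha$, the minimax limit is an explicit constant $\lambda_\alpha$. It equals one for $\alpha=0$, and $\lambda_\alpha-1\sim(2\alpha\log(1/\alpha))^{1/3}$ as $\alpha\to0$. (b) We find the limit for every class of score functions satisfying a Lyapunov condition. It equals one if and only if the metric entropy of the class is $o(n)$ at every fixed scale. (c) The limit is attained by a permutation test that is valid under every null distribution. In particular, a single distribution-free test attains the limit of Yuan and Shang in all fixed families at once.
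\end{abstract}

\section{Introduction}

Before the nodes of a network are clustered, one should ask whether the network has communities at all. For binary networks with two balanced communities, the sharp limit of this testing problem was found in \cite{MNS15,B18}; labelled edges were studied in \cite{LMX15}. Yuan and Shang \cite{YS22} considered weights from an exponential family with log-partition function $\psi$ and parameters $\tau\mp v/\sqrt n$ within and between communities. By their main theorem \cite[Theorem 2.2]{YS22}, no test is consistent if $v^TD^2\psi(\tau)v<1$, and a weighted cycle count is consistent if $v^TD^2\psi(\tau)v>1$. Their statistic depends on $\tau$, $v$ and the sufficient statistic, and they point out that it therefore cannot be applied directly.

For known laws, much finer results are available. Fisher information thresholds for spiked matrices appear in \cite{KXZ16,PWBM18}. The limiting law of the likelihood ratio below the threshold is derived in \cite{EKJ20,CLL22,CHL26}, and \cite{DH26} treats the Gaussian model at criticality. Less is known when the laws are not given. Xu, Jog and Loh \cite{XJL20} adapt to smooth weight densities when estimating the communities from a diverging signal, and \cite{MRY18} adapts to the noise density in matrix denoising. Lei, Zhang and Zhu \cite{LZZ23} locate the detection limit up to its order of magnitude for sparse multilayer networks whose layers have unknown signs. To our knowledge, the sharp minimax limit over a class of weight distributions of growing complexity has not been determined.

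We obtain three results. (a) We extend the theorem of \cite{YS22} to unknown $\tau$ and $v$, a composite null hypothesis, and a dimension $m$ that grows with $n$. The limit remains one for $m=o(n)$, is a larger explicit constant when $m$ is proportional to $n$, and is infinite for $m\gg n$. (b) For an arbitrary class of score functions, we express the limit through a Gaussian location problem that involves no network. We deduce a necessary and sufficient condition for the limit to equal one, and evaluate the limit for sparse alternatives. (c) We construct permutation tests that attain these limits. The tests are not computationally efficient. We do not treat the critical value itself or networks of bounded degree.

Section \ref{sec:2} states the limits, and Section \ref{sec:3} gives the distribution-free test. All proofs are in Section \ref{sec:4}, where the origin of each tool is indicated.

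\subsection{Problem Formulation}

The nodes $1,\dots,n$ have independent uniform labels $\sigma_i\in\{\pm1\}$. For each of the $N=\binom n2$ edges $e=\{i,j\}$, put $\sigma_e=\sigma_i\sigma_j$. Given the labels, the weights $A_e$ are independent, with law $P$ if $\sigma_e=1$ and law $Q$ if $\sigma_e=-1$. They take values in a measurable space $\mathcal X_n$, so vector weights are allowed. For a class $\C$ of pairs of laws, we use $A=(A_e)$ to test
\[
H_0:\ P=Q\qquad\text{versus}\qquad H_1:\ (P,Q)\in\C .
\]
The minimax risk is
\[
\Risk=\inf_\varphi\Big\{\sup_{P=Q}\E\varphi(A)+\sup_{(P,Q)\in\C}\E[1-\varphi(A)]\Big\},
\]
where $\varphi$ ranges over all tests. A uniformly consistent test exists if and only if $\Risk\to0$.

\subsection{Notation}

We write $\nu(f)=\int f\,d\nu$. The inner product and norm of $L^2(\mu_n)$, for a reference law $\mu_n$, are $(f|g)$ and $\|f\|$. The Euclidean norm is $\|\cdot\|_2$. The gradient and Hessian of $\psi$ are $D\psi$ and $D^2\psi$, and $\partial_u$ is the derivative along $u$. Mutual information is denoted by $I$, and ``divergence'' means Kullback--Leibler divergence unless stated otherwise. Constants $c,C$ do not depend on $n$. In all statements, $n$ may range over any infinite set of integers.

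\section{Sharp Minimax Limits and the Cost of Unknown Weights}\label{sec:2}

\subsection{Sharp Limit for Exponential Families}

With $z\sim N(0,1)$, define
\[
\phi(h)=\E\log\cosh(h+\sqrt h z)-\frac h2,\qquad
J(q)=\sup_{h\ge0}\Big\{\frac{qh}2-\phi(h)\Big\},\quad 0\le q\le1 .
\]
Put $\lambda_0=1$, $\lambda_\infty=\infty$ and, for $0<\alpha<\infty$,
\begin{equation}\label{eq:la}
\lambda_\alpha=\sup\Big\{\lambda>0:\ \frac{\lambda q^2}4-\frac\alpha2\log\Big(1+\frac{\lambda q^2}{2\alpha}\Big)\le J(q)\ \text{ for all }q\in[0,1]\Big\}.
\end{equation}

For each $n$, let $P_\theta$ have density $\exp\{\theta^TT(x)-\psi(\theta)\}$ with respect to a measure on $\mathcal X_n$, where $\theta$ ranges over an open convex set $\Theta_n\subset\R^m$. The family and its dimension $m$ may depend on $n$. We assume that, for a constant $K$,
\begin{equation}\label{eq:E}
K^{-1}\le\partial_u^2\psi(\theta)\le K,\qquad|\partial_u^4\psi(\theta)|\le K\qquad\text{for all }\theta\in\Theta_n,\ \|u\|_2=1 .
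\end{equation}
Let $\Theta_n^0$ be a nonempty set of points whose $K^{-1}$-balls lie in $\Theta_n$. For constants $0<\lambda\le\Lambda<\infty$, consider
\begin{equation}\label{eq:Cexp}
\C=\big\{(P_{\tau-v/\sqrt n},\,P_{\tau+v/\sqrt n}):\ \tau\in\Theta_n^0,\ \lambda\le v^TD^2\psi(\tau)v\le\Lambda\big\}.
\end{equation}

\begin{Theorem}\label{thm:exp}
Assume \eqref{eq:E} and $m/n\to\alpha\in[0,\infty]$, and let $\C$ be given by \eqref{eq:Cexp}.
\begin{itemize}
\item[(I)] If $\lambda<\lambda_\alpha$, then $\liminf\Risk>0$. This holds even if $\tau$ is known and the null hypothesis is $P=Q=P_\tau$.
\item[(II)] If $\lambda>\lambda_\alpha$, then $\Risk\to0$.
\end{itemize}
\end{Theorem}

For a fixed minimal family, \eqref{eq:E} holds automatically near any interior parameter. Thus the limit of \cite{YS22} can be attained without knowing $\tau$ or $v$, and this remains true for all $m=o(n)$. Beyond that range, the limit leaves one with infinite slope.

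\begin{Proposition}\label{prop:asy}
With $c_4=\min_{0<q\le1}J(q)/q^4$,
\[
\lambda_\alpha-1\sim\big(2\alpha\log(1/\alpha)\big)^{1/3}\quad(\alpha\to0),\qquad\qquad\lambda_\alpha\sim4\sqrt{c_4\alpha}\quad(\alpha\to\infty).
\]
\end{Proposition}

\noindent{\bf Example 1 (Multilayer networks).} Let $A_e\in\{0,1\}^m$ record $m$ conditionally independent layers, with bounded log-odds $\tau_l\mp v_l/\sqrt n$. Condition \eqref{eq:E} holds. With $p_l=e^{\tau_l}/(1+e^{\tau_l})$, the minimax boundary is $\sum_lp_l(1-p_l)v_l^2=\lambda_\alpha$.

\subsection{Sharp Limit for Arbitrary Classes}

Let $\mu_n$ be a law on $\mathcal X_n$, and let $\G$ be any nonempty set of functions with $\mu_n(g)=0$ and $\|g\|=1$. Its members are the possible normalized scores, which we call directions. Fix a sequence $\epsilon_n\to0$. A law $\nu$ is \emph{admissible} if
\[
|\nu(g)|\le\epsilon_n,\qquad|\nu(gg')-(g|g')|\le\epsilon_n,\qquad\nu(|g|^3)\le\epsilon_n\sqrt n\qquad\text{for all }g,g'\in\G .
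\]
We assume that $\mu_n$ is admissible. This Lyapunov condition is the only restriction on $\G$.

\begin{Definition}
A pair $(P,Q)$ of admissible laws has direction $g\in\G$ and strength $\lambda$ if
\[
\Big|\frac{\sqrt n}2\big(P(g')-Q(g')\big)-\sqrt\lambda\,(g|g')\Big|\le\epsilon_n\qquad\text{for all }g'\in\G .
\]
A family $(P_g,Q_g)_{g\in\G}$ is regular of strength $\lambda$ if $(P_g,Q_g)$ has direction $g$ and strength $\lambda$, and the two laws have $\mu_n$-densities $1+d_g+w_g$ and $1-d_g+w_g$ with
\begin{equation}\label{eq:reg}
\sup_{g}\|\sqrt n\,d_g-\sqrt\lambda\,g\|\to0,\qquad\sup_g n\|w_g\|=O(1).
\end{equation}
\end{Definition}

For instance, if $\sup_g\|g\|_\infty=o(\sqrt n)$, the densities $1\pm\sqrt{\lambda/n}\,g$ form a regular family for a suitable $\epsilon_n$.

The limit depends only on the Euclidean geometry of $\G$. A \emph{prior} is a finitely supported probability measure $\pi$ on $\G$. Draw $g\sim\pi$ and observe $Y=\sqrt{ns}\,g+Z$. Here and below, $Z$ and $Z_e$ are independent standard Gaussian vectors in a finite-dimensional subspace containing the directions under consideration. The likelihood ratio of $Y$ against $Z$ is
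\[
L_\pi(s)=\sum_{g'}\pi(g')\exp\{\sqrt{ns}\,(g'|Y)-ns/2\}.
\]

\begin{Definition}
A function $D:[0,\infty)\to\R$ is a profile of $(\G)$ if, along a subsequence, there are priors $\pi_n$ such that $n^{-1}\log L_{\pi_n}(s)\to D(s)$ in probability for every $s\ge0$. Put
\[
\lambda(D)=\sup\{\lambda>0:\ D(\lambda q^2/2)\le J(q)\text{ for all }q\in[0,1]\},\qquad\lambda_*=\sup_D\lambda(D).
\]
\end{Definition}

We next define the test for a given $\lambda$. Consider the Gaussian network $W_e=\sqrt{\lambda/n}\,\sigma_eg+Z_e$ with $g\sim\pi$. Choose a prior $\pi_n$ that minimizes, to within $e^{-2\lambda n}$, the divergence of the law of $(W_e)$ from the law of $(Z_e)$. Let $\hat g$ be $g$ clipped to $[-\sqrt n,\sqrt n]$, let $B_n=\{\sigma'\in\{\pm1\}^n:|\sum_i\sigma_i'|\le n^{3/4}\}$, and put
\[
\Z(A)=\frac1n\log\bigg(2^{-n}\sum_{\sigma'\in B_n}\sum_{g'}\pi_n(g')\exp\Big\{\sqrt{\lambda/n}\sum_e\sigma'_e\hat g'(A_e)\Big\}\bigg)-\frac\lambda4 .
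\]
For a permutation $\Pi$ of the edges, let $A^\Pi_e=A_{\Pi(e)}$. The $p$-value is the proportion of $\Pi$ with $\Z(A^\Pi)\ge\Z(A)$. The \emph{mixture permutation (MP) test} rejects when this $p$-value is at most $\gamma$. By exchangeability, its type I error is at most $\gamma$ whenever $P=Q$.

\begin{Theorem}\label{thm:gen}
Let $0<\lambda\le\Lambda<\infty$, and let $\C$ be any class of pairs with directions in $\G$ and strengths in $[\lambda,\Lambda]$.
\begin{itemize}
\item[(I)] If $\lambda<\lambda_*$ and $\C$ contains a regular family of strength $\lambda$, then $\limsup\Risk>0$. This holds even for the simple null hypothesis $P=Q=\mu_n$.
\item[(II)] If $\lambda>\lambda_*$, then for every $\gamma\in(0,1)$ the power of the MP test tends to one uniformly over $\C$. Hence $\Risk\to0$.
\end{itemize}
\end{Theorem}

\subsection{The Cost of an Unknown Direction}

The difference $\lambda_*-1$ measures what is lost by not knowing the direction. Let $\mathcal N_n(\epsilon)$ be the least number of $L^2(\mu_n)$-balls of radius $\epsilon$ that cover $\G$.

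\begin{Theorem}\label{thm:eval}
Every class has $\lambda_*\ge1$.
\begin{itemize}
\item[(I)] $\lambda_*=1$ if and only if $\log\mathcal N_n(\epsilon)=o(n)$ for every $\epsilon>0$.
\item[(II)] Let $\G$ be a subset of normalized surface measure $e^{-o(n)}$ of the unit sphere of an $m$-dimensional space, where $m/n\to\alpha\in(0,\infty)$. Then $\lambda_*=\lambda_\alpha$.
\item[(III)] Let $\G$ consist of all unit vectors spanned by at most $k$ members of an orthonormal system of size $m$, where $m/k\to\infty$ and $k\log(m/k)/n\to\kappa\in(0,\infty)$. Then
\[
\lambda_*=\min_{0<q\le1}\frac{4(\kappa+J(q))}{q^2}.
\]
\end{itemize}
\end{Theorem}

A class with one element has $\lambda_*=1$. This is the case of known laws considered in \cite{YS22}.

\medskip
\noindent{\bf Example 2 (H\"older densities).} Let $\mu_n$ be uniform on $[0,1]$ and $0<\beta\le1$. Let $\G$ consist of the centered unit vectors with $|g(x)-g(y)|\le\sqrt n|x-y|^\beta$. The densities $1\pm\sqrt{\lambda/n}\,g$ then range over a fixed H\"older ball, and $\sup_g\|g\|_\infty=o(\sqrt n)$ by equicontinuity. By \cite{KT59}, $\log\mathcal N_n(\epsilon)=O(n^{1/(2\beta)})$. For small $\epsilon$ this order is exact: attach arbitrary signs to the $k=\lfloor cn^{1/(2\beta)}\rfloor$ periods of $\sqrt2\sin(2\pi kx)$ and apply the Varshamov--Gilbert bound. So the limit equals one if and only if $\beta>1/2$.

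\subsection{A Stronger Result}

For the high-dimensional classes above, the risk can jump from one to zero at $\lambda_*$.

\begin{Theorem}\label{thm:strong}
Let $\G$ be as in Theorem \ref{thm:eval} (II) or (III). Suppose that $\C$ contains a regular family of strength $\lambda<\lambda_*$ with $\sup_gn\|w_g\|\to0$. Then $\Risk\to1$.
\end{Theorem}

The condition on $w_g$ holds in particular when $(P_g+Q_g)/2=\mu_n$.

\section{A Distribution-free Test}\label{sec:3}

The test behind Theorem \ref{thm:exp} uses $T$ and $\psi$. For real weights from a fixed family, even these are not needed.

\begin{Corollary}\label{cor:free}
Let the weights be real and $\gamma\in(0,1)$. There is one sequence of tests, of level $\gamma$ whenever $P=Q$, with the following property. Suppose that a law $\mu$, a centered unit vector $g\in L^2(\mu)$ and a number $\lambda>1$ satisfy
\[
P_n(f)\to\mu(f),\qquad Q_n(f)\to\mu(f),\qquad\frac{\sqrt n}2\big(P_n(f)-Q_n(f)\big)\to\sqrt\lambda\,\mu(fg)
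\]
for every bounded measurable $f$. Then the power at $(P_n,Q_n)$ tends to one.
\end{Corollary}

The three limits hold for the parameters $\tau\mp v/\sqrt n$ in every family that is differentiable in quadratic mean, with $\lambda$ the Fisher information along $v$. This includes the finite- and infinite-dimensional families of \cite[Theorems 2.2 and 2.3]{YS22}.

\section{Proofs of the Main Results}\label{sec:4}

We first compute the divergence of the Gaussian network for a suitable part of an arbitrary prior, and transfer it to general weights. Above the limit, a least favorable prior then gives a test that works in every direction. Below the limit, the direction cannot be estimated well, and this permits a truncated second moment argument.

We use the I-MMSE identity \cite{GSV05}: the derivative of $I(X;\sqrt aX+Z)$ in $a$ is half the minimum mean squared error. Together with the formula for the derivative of this error \cite{GWSV11}, it gives
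\[
2\phi'(h)=\E\tanh(h+\sqrt hz),\qquad2\phi''(h)=\E\cosh^{-4}(h+\sqrt hz)=1-2h+O(h^2).
\]
So $2\phi'$ has an increasing $C^1$ inverse $\mathsf h:[0,1)\to[0,\infty)$, with $\mathsf h(q)>q$ for $q>0$, and $J'=\mathsf h/2$. The function $J$ is nondecreasing and continuous on $[0,1]$, with $J(1)=\log2$, and
\begin{equation}\label{eq:J}
J(q)>q^2/4\quad(q>0),\qquad J(q)=q^2/4+q^3/6+O(q^4).
\end{equation}

\subsection{The Gaussian Network}

Let $x=(t,h,s)\in[0,\infty)^3$ and $g\sim\pi$. With independent standard Gaussian noise, observe
\[
W_e=\sqrt{t/n}\,\sigma_eg+Z_e,\qquad y_i=\sqrt h\,\sigma_i+z_i,\qquad Y=\sqrt{ns}\,g+Z .
\]
The likelihood ratio against pure noise is $L_\pi(x)=2^{-n}\sum_{\sigma',g'}\pi(g')e^{H(\sigma',g')}$, where
\[
H=\sum_e\Big[\sqrt{t/n}\,\sigma'_e(g'|W_e)-\frac t{2n}\Big]+\sum_i\Big[\sqrt h\,\sigma'_iy_i-\frac h2\Big]+\sqrt{ns}\,(g'|Y)-\frac{ns}2 .
\]
Put $f_\pi(x;g)=n^{-1}\E[\log L_\pi(x)\mid\sigma,g]$ and $F_\pi(x)=\sum_g\pi(g)f_\pi(x;g)\ge0$. The function $f_\pi$ is defined for every $g\in\G$. It does not depend on $\sigma$, because $L_\pi$ is invariant under the sign changes $W_{ij}\mapsto\eta_i\eta_jW_{ij}$, $y_i\mapsto\eta_iy_i$. The Gaussian Poincar\'e inequality gives
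\begin{equation}\label{eq:var}
\operatorname{Var}(\log L_\pi(x)\mid\sigma,g)\le n(t+h+s).
\end{equation}

Let $\br\cdot$ denote the average over independent posterior samples $(\sigma^1,g^1),(\sigma^2,g^2)$, and let $\rho=\sigma^1\cdot\sigma^2/n$ and $r=(g^1|g^2)$. Gaussian integration by parts gives $\partial_sf_\pi=\E[\br{(g|g^1)-r/2}\mid\sigma,g]$, and analogous formulas in $t$ and $h$. Hence all partial derivatives of $f_\pi(\cdot;g)$ are bounded by $3/2$, and $f_\pi(0;g)=0$. After averaging over $g\sim\pi$, the truth is exchangeable with a posterior sample, and the formulas become
\begin{equation}\label{eq:der}
\partial_tF_\pi=\tfrac14\E\br{(\rho^2-n^{-1})r},\qquad\partial_hF_\pi=\tfrac12\E\br\rho,\qquad\partial_sF_\pi=\tfrac12\E\br r .
\end{equation}
Both $\bar\rho=\E\br\rho$ and $\E\br r$ are normalized second moments of posterior means. They therefore lie in $[0,1]$ and are nondecreasing in $t,h,s$.

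Since $n^{-1}\log L_\pi(x)$ is bounded in $L^2$, every profile is the locally uniform limit of $F_{\pi_n}(0,0,\cdot)$. So it is convex, nondecreasing and $\frac12$-Lipschitz, and vanishes at zero.

Call a sequence of priors \emph{pure} if $\E|n^{-1}\log L_{\pi_n}(x)-F_{\pi_n}(x)|\to0$ locally uniformly in $x$. An arbitrary sequence need not be pure, but it has a large pure part.

\begin{Lemma}\label{lem:pure}
Let $\pi_n$ be priors and $1/n\le a_n\to0$. There are sets $S_n$ with $\pi_n(S_n)\ge a_n$ such that, along a subsequence, $\pi_n'=\pi_n(\cdot\mid S_n)$ is pure and has a profile. Moreover,
\begin{equation}\label{eq:cond}
F_{\pi_n'}\le(F_{\pi_n}+1/n)/a_n .
\end{equation}
Every profile is the profile of a pure sequence.
\end{Lemma}

\begin{proof}
Consider the functions on $[0,k]^3$ that vanish at zero and are $\frac32$-Lipschitz in each variable. By the Arzel\`a--Ascoli theorem, they split into a finite number $M(k)$ of classes of uniform diameter at most $1/k$. Take $k_n\to\infty$ with $M(k_n)\le1/a_n$. Group the directions $g$ by the class of $f_{\pi_n}(\cdot;g)$, and let $S_n$ be a group of largest mass.

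By \eqref{eq:var}, when $g\sim\pi_n'$, the variable $n^{-1}\log L_{\pi_n}(x)$ is within $o(1)$ of a constant in $L^1$, locally uniformly in $x$. Also $L_{\pi_n'}\le nL_{\pi_n}$ and $\E_{\pi_n'}[L_{\pi_n}/L_{\pi_n'}]=1$, so
\begin{equation}\label{eq:close}
\E_{\pi_n'}|\log L_{\pi_n}-\log L_{\pi_n'}|\le1+\log n .
\end{equation}
Thus $(\pi_n')$ is pure, and a subsequential limit of $F_{\pi_n'}(0,0,\cdot)$ is a profile.

Write $\pi_n=p\pi_n'+(1-p)\pi_n''$ with $p=\pi_n(S_n)$. Use $L_{\pi_n}\ge pL_{\pi_n'}$ when $g\in S_n$, and $L_{\pi_n}\ge(1-p)L_{\pi_n''}$ otherwise. This gives $nF_{\pi_n}\ge pnF_{\pi_n'}-\log2$, which proves \eqref{eq:cond}.

Finally, let $(\pi_n)$ have profile $D$. Choose $a_n\to0$ so slowly that
\[
\PP\big(|n^{-1}\log L_{\pi_n}(s)-D(s)|>\delta\big)=o(a_n)
\]
for all rational $s,\delta>0$. By \eqref{eq:close}, the profile of $(\pi_n')$ equals $D$ at rational points, and hence everywhere.
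\end{proof}

In particular, if $F_{\pi_n}(x)\to0$ at some $x$, the choice $a_n=(F_{\pi_n}(x)+1/n)^{1/2}$ gives a pure sequence with the same property.

The next two results follow the adaptive interpolation method of Barbier and Macris \cite{BM19a,BM19b}. Formulas of the type \eqref{eq:formula} are known for product priors \cite{LML17,BMM17}, and for general priors in dimension $O(n)$ under concentration and differentiability assumptions \cite{CMX21}. We give a proof because our dimension is unrestricted and our profiles need not be differentiable.

\begin{Lemma}\label{lem:overlap}
For a pure sequence, let $V_n(x)=\E\br{(\rho-\bar\rho)^2}$. Then $\sup_{t,s\le k}\int_0^kV_n(t,h,s)\,dh\to0$ for every $k$.
\end{Lemma}

\begin{proof}
Put $u=\sqrt h$, $\rho_*=\sigma\cdot\sigma^1/n$ and
\[
U=n^{-1}\partial_uH(\sigma^1,g^1)=u(2\rho_*-1)+z\cdot\sigma^1/n .
\]
Under $\E\br\cdot$, the variables $\rho_*$ and $\rho$ have the same law. Integration by parts in $z$ gives
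\[
\operatorname{Cov}(\rho_*,U)=2u\operatorname{Var}(\rho_*)-u\operatorname{Cov}(\rho_*,\rho)\ge uV_n .
\]
Hence $uV_n\le2\E\br{|U-\E\br U|}$.

The function $G(u)=n^{-1}\log L_{\pi_n}+3u^2/2$ satisfies $G'=\br U+3u$ and $G''\ge n\br{(U-\br U)^2}$. Its mean $\bar G$ has a locally bounded derivative, uniformly in $n$. So the integral of $\E\br{(U-\br U)^2}$ over $u\in[0,\sqrt k]$ is $O(1/n)$. By convexity, for $u\ge\delta$,
\[
\E|\br U-\E\br U|\le\bar G'(u+\delta)-\bar G'(u-\delta)+\frac3\delta\sup_{|u'-u|\le\delta}\E|G(u')-\bar G(u')| .
\]
By purity, the integral of the right side over $[\delta,\sqrt k]$ is $O(\delta)+o(1)/\delta$. Since $dh=2u\,du$ and $V_n\le1$, the claim follows on letting $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{Proposition}\label{prop:formula}
If $(\pi_n)$ is pure with profile $D$, then for all $\lambda>0$ and $s\ge0$,
\begin{equation}\label{eq:formula}
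F_{\pi_n}(\lambda,0,s)\to\Phi(\lambda,s):=\max_{0\le q\le1}\{D(s+\lambda q^2/2)-J(q)\}.
\end{equation}
\end{Proposition}

\begin{proof}
Fix $\delta>0$ and a nondecreasing $C^1$ function $b:[0,1]\to[0,\infty)$. For $\ell\in[0,1]$, let $x_\ell=(\lambda(1-\ell),h_\ell,s_\ell)$ and $q_\ell=\bar\rho(x_\ell)$, where
\[
\dot h_\ell=b(q_\ell),\qquad\dot s_\ell=\lambda q_\ell^2/2,\qquad(h_0,s_0)\in[\delta,2\delta]\times[s+\delta,s+2\delta].
\]
The vector field is bounded uniformly in $n$ and is $C^1$ in $(h,s)$ on the open quadrant. Its derivative has nonnegative trace, because $\bar\rho$ is nonnegative and nondecreasing. By Liouville's formula, the injective map $(h_0,s_0)\mapsto(h_\ell,s_\ell)$ has Jacobian at least one. By a change of variables and Lemma \ref{lem:overlap}, the average of $\int_0^1V_n(x_\ell)\,d\ell$ over initial points tends to zero. For each $n$, fix an initial point at which this integral is at most its average.

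By \eqref{eq:der},
\[
\frac d{d\ell}F_{\pi_n}(x_\ell)=\frac12b(q_\ell)q_\ell-\frac\lambda4\E\br{(\rho^2-q_\ell^2)r}+O(1/n).
\]
The middle term is $O(V_n(x_\ell)^{1/2})$. Also $F_{\pi_n}(0,h,s)=\phi(h)+F_{\pi_n}(0,0,s)$. Integration over $\ell\in[0,1]$ therefore gives
\begin{equation}\label{eq:sum}
F_{\pi_n}(\lambda,0,s)=\phi\Big(\int b(q_\ell)\,d\ell\Big)+D\Big(s+\frac\lambda2\int q_\ell^2\,d\ell\Big)-\frac12\int b(q_\ell)q_\ell\,d\ell+O(\delta)+o(1).
\end{equation}

Let $\xi(q)=D(s+\lambda q^2/2)$, which is convex and nondecreasing on $[0,\infty)$. For the upper bound, take $b(q)=\mathsf h((1-\delta)q)$. Then $b(q)q/2-\phi(b(q))\ge J((1-\delta)q)$. Jensen's inequality for $\phi$ and $D$ bounds \eqref{eq:sum} above by
\[
\max_q\{\xi(q)-J((1-\delta)q)\}+O(\delta)+o(1).
\]
For the lower bound, fix $q\in[0,1]$ and let $b$ be the constant $2\xi'(q+)$. With $\bar q=\int q_\ell\,d\ell$, the first three terms of \eqref{eq:sum} sum to at least
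\[
\phi(b)+\xi(\bar q)-b\bar q/2\ \ge\ \phi(b)+\xi(q)-bq/2\ \ge\ \xi(q)-J(q).
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

We pass to general weights by Lindeberg's replacement argument, as in \cite{C06,KXZ16}. The estimate must be free of the number of directions.

Let $(P,Q)$ have direction $g$ and strength $\lambda'\le\Lambda$, and put $c(g')=(P(\hat g')+Q(\hat g'))/2$. Fix signs $\zeta_e$. Let the $A_e$ be independent, with law $P$ if $\zeta_e=1$ and law $Q$ otherwise, and let $W_e=\sqrt{\lambda'/n}\,\zeta_eg+Z_e$. For $a=(\sigma',g')$, define
\[
X_e(a)=\sqrt{\lambda/n}\,\sigma'_e\big(\hat g'(A_e)-c(g')\big),\qquad X_e^G(a)=\sqrt{\lambda/n}\,\sigma_e'(g'|W_e).
\]
Given a nonzero finitely supported measure $\omega$ on $\{\pm1\}^n\times\G$, let
\[
\Psi=\frac1n\log\int e^{\sum_eX_e(a)}\,d\omega(a),\qquad\Psi^G=\frac1n\log\int e^{\sum_eX^G_e(a)}\,d\omega(a).
\]

\begin{Lemma}\label{lem:lind}
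If the first three derivatives of $\chi:\R\to\R$ are bounded, then $\E\chi(\Psi)-\E\chi(\Psi^G)\to0$ uniformly in $P,Q,g,\lambda',\zeta$ and $\omega$.
\end{Lemma}

\begin{proof}
An admissible $\nu$ satisfies $\nu(|g'-\hat g'|)\le\epsilon_n/\sqrt n$ and $\nu(|g'-\hat g'|^2)\le\epsilon_n$. Consequently the means and mixed second moments of the coordinates of $X_e$ and $X_e^G$ differ by $o(1/n)$, uniformly. Moreover, for $X=X_e$ and for $X=X^G_e$,
\begin{equation}\label{eq:third}
\sup_{a,a'}\E\big[|X(a)|^3e^{|X(a)|+|X(a')|}\big]=o(1/n).
\end{equation}
For $X_e$ this follows from boundedness and the third moment condition. For $X_e^G$ the left side is $O(n^{-3/2})$.

Replace $X_e$ by $X_e^G$ one edge at a time. Let $S$ be the sum over the other edges, which is independent of both. Put $\Gamma(S)=\chi(n^{-1}\log\int e^{S}d\omega)$, and let $\br\cdot_S$ be the average with weights proportional to $e^Sd\omega$. The absolute values of the first and second partial derivatives of $\Gamma$ sum to at most $C/n$. So the expected second-order Taylor polynomials at $S$ differ by $o(n^{-2})$. For $0\le u\le1$,
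\[
\Big|\frac{d^3}{du^3}\Gamma(S+uX)\Big|\le\frac Cn\br{|X|^3}_{S+uX}\le\frac Cn\br{|X|^3e^{uX}}_S\,\br{e^{-uX}}_S ,
\]
where the last step uses $\br{e^{uX}}_S\br{e^{-uX}}_S\ge1$. By independence and \eqref{eq:third}, the expected remainders are also $o(n^{-2})$. Now sum over the $N$ edges.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

\noindent{\bf Proof of (I).} Choose a profile $D$ and $\bar\lambda>\lambda$ with $D(\bar\lambda q^2/2)\le J(q)$ for all $q$. By \eqref{eq:J}, $2D'(0+)\le1/\bar\lambda$. By Lemma \ref{lem:pure}, there are pure priors $\pi_n$ with profile $D$ along a subsequence, on which we now work. Draw $g\sim\pi_n$ and generate $A$ from $(P_g,Q_g)$.

\smallskip
\emph{Step 1: the divergence.} Add the observation $Y=\sqrt{ns}\,g+Z$. Let $K_n(s)$ be the divergence of the law of $(A,Y)$ from the product of $\mu_n^{\otimes N}$ and the law of $Z$. We claim that $K_n(s)/n\to\Phi(\lambda,s)$.

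Introduce an auxiliary model whose edge densities are $\tilde p_g^\pm=\exp\{\pm\sqrt{\lambda/n}\,\hat g-\kappa_g^\pm\}$, where $\kappa_g^\pm$ are normalizing constants. These densities are bounded below by a positive constant. We have $\mu_n(\hat g)=o(n^{-1/2})$, $\mu_n(\hat g^2)\to1$, $\mu_n(|\hat g|^3)=o(\sqrt n)$ and $\mu_n(\hat g^4)=o(n)$. Taylor's formula thus gives, uniformly in $g$,
\[
\kappa_g^\pm=\frac\lambda{2n}+o(1/n),\qquad\big\|\tilde p_g^\pm-1\mp\sqrt{\lambda/n}\,g\big\|=o(n^{-1/2}).
\]
By \eqref{eq:reg}, each true edge law has $\chi^2$-divergence $o(1/n)$ from the auxiliary one. By convexity, the true law of $(A,Y)$ has divergence $o(n)$ from its auxiliary law. Hence $K_n(s)=\E\log\tilde L+o(n)$, where $\tilde L$ is the auxiliary likelihood ratio and the expectation is under the true law.

Condition on $(\sigma,g,Y)$. In Lemma \ref{lem:lind}, take $\zeta_e=\sigma_e$, $\chi$ the identity, and
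\[
\omega(\sigma',g')=2^{-n}\pi_n(g')\exp\{\sqrt{ns}\,(g'|Y)-ns/2\}.
\]
Here $c(g')=\mu_n(\hat g')+(w_g|\hat g')=o(n^{-1/2})$, so $n^{-1}\log\tilde L=\Psi-\lambda/4+o(1)$. Therefore $K_n(s)/n=F_{\pi_n}(\lambda,0,s)+o(1)$, and Proposition \ref{prop:formula} proves the claim.

\smallskip
\emph{Step 2: the direction is poorly estimated.} Let $a=\lambda/\bar\lambda<1$. By convexity,
\[
D(s+\lambda q^2/2)\le aJ(q)+(1-a)D\big(s/(1-a)\big),
\]
so $\Phi(\lambda,s)\le(1-a)D(s/(1-a))$. The function $e_n(s)=\E\|\E[g\mid A,Y]\|^2$ is nondecreasing, and the I-MMSE identity, applied conditionally on $A$, gives $K_n'(s)=ne_n(s)/2$. As $K_n\ge0$, we get $e_n(s)\le2K_n(s')/(n(s'-s))$ for $s<s'$. Letting $n\to\infty$, then $s\downarrow0$, and then $s'\downarrow0$ yields
\begin{equation}\label{eq:est}
\lim_{s\downarrow0}\limsup_ne_n(s)\le2D'(0+)\le1/\bar\lambda .
\end{equation}
Let $(\sigma',g')$ be a posterior sample given $A$ alone, so that $\E(g|g')=e_n(0)$. Fix $r_0\in(1/\bar\lambda,1/\lambda)$ and let $E=\{(g|g')\le r_0\}$. Since $(g|g')\ge-1$, for large $n$,
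\[
\PP(E)\ge\frac{r_0-e_n(0)}{1+r_0}\ge c>0 .
\]

\emph{Step 3: a truncated second moment.} The passage from poor estimation to failure of detection is in the spirit of \cite{EKJ20,MSS24}. Here we truncate the overlap of the directions and leave the labels free. Let $L_{\sigma,g}$ be the density of $A$ given $(\sigma,g)$ with respect to $\PP_0=\mu_n^{\otimes N}$, and let $L$ be its prior average. By Bayes' formula,
\begin{equation}\label{eq:bayes}
\E[L\mathbf 1_E]=\E^{\otimes}\big[\mathbf 1_E\,\E_0L_{\sigma,g}L_{\sigma',g'}\big],
\end{equation}
where under $\E^\otimes$ the pairs $(\sigma,g)$ and $(\sigma',g')$ are independent prior samples.

Put $\beta=n(d_g|d_{g'})=\lambda(g|g')+o(1)$, $S_0=\sum_i\sigma_i\sigma'_i$, $S_1=\sum_i\sigma_i$ and $S_2=\sum_i\sigma_i'$. Then
\begin{align*}
\E_0L_{\sigma,g}L_{\sigma',g'}&=\prod_e\big[1+(\sigma_ed_g+w_g\,|\,\sigma_e'd_{g'}+w_{g'})\big]\\
&\le\exp\Big\{\frac\beta2\Big(\frac{S_0^2}n-1\Big)+\frac{C(S_1^2+S_2^2+n)}{n^{3/2}}+N\|w_g\|\|w_{g'}\|\Big\}.
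\end{align*}
A sum $S$ of $n$ independent uniform signs satisfies $\E e^{uS^2/(2n)}\le(1-u)^{-1/2}$ for $0\le u<1$. Fix $p>1$ with $p\lambda r_0<1$. By H\"older's inequality, on $E$ the average of the last display over $\sigma,\sigma'$ is at most
\begin{equation}\label{eq:second}
(1+o(1))\,e^{|\beta|/2}\,(1-p\beta_+)^{-1/(2p)}\exp\{N\|w_g\|\|w_{g'}\|\}=O(1).
\end{equation}
Thus $\E[L\mathbf 1_E]\le C$. With $M=1+2C/c$, Markov's inequality gives $\PP(L\le M)\ge c/2$. For every test of $\PP_0$ against the mixture, the sum of the errors is at least $\E\min(1,1/L)\ge c/(2M)$. \qed

\medskip
\noindent{\bf Proof of (II).} We show that $\Z$ stays above a positive constant on the data and falls below it on permuted data. Unless stated otherwise, $F_\pi$, $f_\pi$ and $L_\pi$ are evaluated at $x=(\lambda,0,0)$.

\smallskip
\emph{Step 1: every prior has divergence of order $n$.} Let $\Delta=\liminf_n\inf_\pi F_\pi$. Suppose that $\Delta=0$. By Lemma \ref{lem:pure}, there is a pure sequence with a profile $D$ along which $F_\pi\to0$. Proposition \ref{prop:formula} then gives $D(\lambda q^2/2)\le J(q)$ for all $q$, which contradicts $\lambda>\lambda_*$. So $\Delta>0$.

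\smallskip
\emph{Step 2: the least favorable prior works in every direction.} This is the optimality property of information projections \cite{C75,GHK24}. Let $\pi=\pi_n$ be the prior of the MP test. Fix $g\in\G$, and put $\eta=e^{-2\lambda n}$ and $\pi'=(1-\eta)\pi+\eta\delta_g$.

Any two possible means of $(W_e)$ have squared distance at most $2\lambda n$. By joint convexity, the law of $(W_e)$ under $\delta_g$ has $\chi^2$-divergence at most $e^{2\lambda n}$ from its law under $\pi$. So its law under $\pi'$ has divergence at most $\eta^2e^{2\lambda n}=\eta$ from its law under $\pi$. Consequently
\[
nF_\pi-\eta\le nF_{\pi'}\le\E_{\pi'}\log L_\pi+\eta=(1-\eta)nF_\pi+\eta nf_\pi(x;g)+\eta ,
\]
and $f_\pi(x;g)\ge F_\pi-2/n$.

Now evaluate the same function $L_\pi$ at $W_e=a\sigma_eg/\sqrt n+Z_e$. Then $\E\log L_\pi$ is convex in $a$, and nonpositive at $a=0$ by Jensen's inequality. The positive lower bound at $a=\sqrt\lambda$ therefore holds at every $a=\sqrt{\lambda'}\ge\sqrt\lambda$. The sign invariance and the bound \eqref{eq:var} are unchanged. Hence, uniformly in $g$ and $\lambda'\in[\lambda,\Lambda]$,
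\begin{equation}\label{eq:alt}
n^{-1}\log L_\pi\ge\Delta-o_P(1).
\end{equation}

\emph{Step 3: the observed statistic.} Let $\omega(\sigma',g')=2^{-n}\pi(g')\mathbf 1\{\sigma'\in B_n\}$. On $B_n$ we have $|\sum_e\sigma'_e|\le n^{3/2}$. Since $c(g')=o(1)$ uniformly, $\Z=\Psi-\lambda/4+o(1)$.

For $\zeta_e=\sigma_e$, we have $\Psi^G-\lambda/4=n^{-1}\log(L_\pi R)+o(1)$, where $R$ is the fraction of $L_\pi$ contributed by $\sigma'\in B_n$. Because $\sigma$ is uniform, the law of $(W_e)$ is invariant under the sign changes $W_{ij}\mapsto\eta_i\eta_jW_{ij}$. So every $\sigma'$ contributes the same expected fraction, and $\E R=2^{-n}|B_n|\to1$. Apply Lemma \ref{lem:lind} conditionally on $\sigma$, with $\chi$ a smooth step function. Together with \eqref{eq:alt}, this gives $\PP(\Z(A)\ge\Delta/2)\to1$ uniformly over $\C$.

\smallskip
\emph{Step 4: the permuted statistic.} Let $\Pi$ be uniform. Given $(\sigma,\Pi)$, the array $A^\Pi$ has the form in Lemma \ref{lem:lind} with $\zeta_e=\sigma_{\Pi(e)}$. For fixed $\sigma$ and $\sigma'\in B_n$, the sum $\sum_e\zeta_e\sigma'_e$ has mean at most $n^{3/2}$ in absolute value. By Hoeffding's inequality for sampling without replacement \cite{H63}, it deviates from its mean by more than $n^{7/4}$ with probability at most $2e^{-n^{3/2}/4}$. A union bound gives $\max_{\sigma'\in B_n}|\sum_e\zeta_e\sigma'_e|=o_P(n^2)$.

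The means of the $W_e$ therefore change $\Psi^G$ by $o_P(1)$. Since $L_\pi$ has expectation one on pure noise, $\Psi^G-\lambda/4\le o_P(1)$. By Lemma \ref{lem:lind}, $\PP(\Z(A^\Pi)\ge\Delta/2)\to0$ uniformly over $\C$. By Markov's inequality, the type II error of the MP test is at most
\[
\PP(\Z(A)<\Delta/2)+\gamma^{-1}\PP(\Z(A^\Pi)\ge\Delta/2)\to0 .
\]
Letting $\gamma\to0$ slowly gives $\Risk\to0$. \qed

\subsection{Proof of Theorem \ref{thm:eval}}

A point mass has profile $D(s)=s/2$, for which $\lambda(D)=1$ by \eqref{eq:J}. So $\lambda_*\ge1$. For every prior,
\begin{equation}\label{eq:ent}
nF_\pi(0,0,s)=ns/2-I(g;Y),\qquad I(g;Y)\le\log\mathcal N_n(\epsilon)+ns\epsilon^2/2 .
\end{equation}
The inequality follows by conditioning on the nearest center of a cover.

\medskip
\noindent{\bf (I).} If the entropy is $o(n)$ for all $\epsilon$, then \eqref{eq:ent} shows that $s/2$ is the only profile, and $\lambda_*=1$.

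Otherwise, for some $c,\epsilon>0$ and along a subsequence, $\G$ contains a finite $\epsilon$-separated set of size at least $e^{cn}$. Apply Lemma \ref{lem:pure} with $a_n=1/n$ to the uniform prior on this set. We obtain uniform priors on at least $e^{cn}/n$ separated points, with a profile $D$. For $s\le c/2$ we have $I(g;Y)\le cn/4$. By Fano's inequality, for large $n$ every estimator then misses $g$ by at least $\epsilon/2$ with probability at least $1/2$. The minimum mean squared error $1-\E\br r$ is thus at least $\epsilon^2/8$. By \eqref{eq:der},
\[
D(s)\le\frac s2-\frac{\epsilon^2}{16}\min(s,c/2).
\]
So $D(s)\le(1-\eta)s/2$ on $[0,1]$ for some $\eta\in(0,1/2]$. By \eqref{eq:J}, $\lambda(D)\ge1/(1-\eta)>1$.

\medskip
\noindent{\bf (II).} Let $D_\alpha(s)=\frac s2-\frac\alpha2\log(1+s/\alpha)$, so that $\lambda(D_\alpha)=\lambda_\alpha$. The capacity bound $I(g;Y)\le\frac m2\log(1+ns/m)$ shows that every profile is at least $D_\alpha$. It remains to show that $D_\alpha$ is a profile.

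Move the uniform law on $\G$ to a finite $1/n$-net of $\G$, and apply Lemma \ref{lem:pure} with $a_n=1/n$. Take $Z$ in the whole $m$-dimensional space, so that $\|Y\|^2/n\to\alpha+s$ in probability. The resulting priors satisfy $L_{\pi_n}(s)\le e^{o_P(n)}\bar L(Y)$, where $\bar L$ is the likelihood ratio for the uniform law on the whole sphere. Now $\bar L(y)$ is a nondecreasing function of $\|y\|$, and $\E\bar L(Z)=1$. Therefore $\bar L(y)\le1/\PP(\|Z\|\ge\|y\|)$. By Cram\'er's theorem,
\[
-n^{-1}\log\PP\big(\|Z\|^2\ge n(\alpha+s')\big)\to D_\alpha(s')\qquad(s'>0).
\]
Letting $s'\downarrow s$ shows that the profile of $(\pi_n)$ is at most $D_\alpha$, and hence equals it.

\medskip
\noindent{\bf (III).} Here $k=o(n)$, and for $\epsilon<1$,
\[
\log\mathcal N_n(\epsilon)\le k\log(em/k)+k\log(3/\epsilon)=(\kappa+o(1))n .
\]
By \eqref{eq:ent}, every profile is at least $(s/2-\kappa)_+$.

Conversely, form $k$ disjoint blocks of $M=\lfloor m/k\rfloor$ basis functions. Choose one function uniformly and independently from each block, and let $g$ be their normalized sum. At $s=2\kappa$, each block has squared signal $\beta=ns/k=(2+o(1))\log M$. Apply Jensen's inequality to the noise in the unchosen coordinates. The divergence of one block is then at most
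\[
\E\log\big(1+M^{-1}e^{\beta/2+\sqrt\beta z}\big)\le\log2+(\beta/2-\log M)_++\sqrt\beta=o(\log M).
\]
So $F_{\pi_n}(0,0,2\kappa)\to0$, and Lemma \ref{lem:pure} gives a profile with $D(2\kappa)=0$. As $D$ is nondecreasing and $\frac12$-Lipschitz, it equals $(s/2-\kappa)_+$. The stated minimum is $\lambda(D)$. \qed

\subsection{Proof of Theorem \ref{thm:exp} and Proposition \ref{prop:asy}}

\noindent{\it Proof of Theorem \ref{thm:exp}.} For $\theta\in\Theta_n$ and $\|u\|_2=1$, condition \eqref{eq:E} gives
\begin{equation}\label{eq:four}
\E_\theta\big[u^T(T-D\psi(\theta))\big]^4=\partial_u^4\psi+3(\partial_u^2\psi)^2\le C .
\end{equation}
By H\"older's inequality, the third derivative of $\psi$ is a bounded trilinear form. So $D\psi$ and $D^2\psi$ are Lipschitz on $\Theta_n$, the latter in operator norm, with constants free of $n$.

For $\tau_0\in\Theta_n^0$, let $\mu_n=P_{\tau_0}$, and let $\G$ consist of the functions $g_u=u^T(T-D\psi(\tau_0))$ with $u^TD^2\psi(\tau_0)u=1$. This is a full unit sphere in dimension $m$. By Theorem \ref{thm:eval} (I) and (II), $\lambda_*=\lambda_\alpha$ for $\alpha<\infty$. For $\alpha=\infty$, restriction to subspaces of dimension $\lfloor an\rfloor$ gives $\lambda_*\ge\lambda_a$ for all $a$, so $\lambda_*=\infty$ by Proposition \ref{prop:asy}.

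Suppose that $\|\tau-\tau_0\|_2\le\delta_n\to0$. The Lipschitz bounds and \eqref{eq:four} show that the laws in \eqref{eq:Cexp} are admissible for a suitable $\epsilon_n$, and that
\begin{equation}\label{eq:dir}
\frac{\sqrt n}2\big(P(g_u)-Q(g_u)\big)=-u^TD^2\psi(\tau_0)v+o(1)
\end{equation}
uniformly. So $(P,Q)$ has strength $v^TD^2\psi(\tau)v$, and its direction is the $g_u$ with $u$ a positive multiple of $-v$.

\smallskip
{\bf (I).} Take $\tau=\tau_0$. Let $\kappa$ be the cumulant generating function of $g=g_u$ under $\mu_n$. The $\mu_n$-density of $P_{\tau+au}$ is $p_a=e^{ag-\kappa(a)}$. For small $|a|$, by \eqref{eq:four},
\[
\|\partial_a^2p_a\|^2=e^{\kappa(2a)-2\kappa(a)}\,\E_{\tau+2au}\big[(g-\kappa'(a))^2-\kappa''(a)\big]^2\le C .
\]
Hence $\|p_a-1-ag\|\le Ca^2$. With $a=\pm\sqrt{\lambda/n}$, this gives \eqref{eq:reg}. Theorem \ref{thm:gen} (I) applies along every subsequence, so $\liminf\Risk>0$.

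\smallskip
{\bf (II).} Here $m=O(n)$. Set aside $\lceil n^{3/4}\rceil$ pilot nodes, and let $\bar T$ be the average of $T(A_e)$ over the edges among them. Conditioning on the labels shows that
\[
\E\|\bar T-D\psi(\tau)\|_2^2\le Cm/n^{3/2}+C/n\to0 .
\]
Let $\hat\tau$ minimize $\|D\psi(\theta)-\bar T\|_2$, to within $1/n$, over a countable dense subset of $\Theta^0_n$. Since $\|\theta-\theta'\|_2\le K\|D\psi(\theta)-D\psi(\theta')\|_2$, there is $\delta_n\to0$ such that $\|\hat\tau-\tau\|_2\le\delta_n$ with probability tending to one, uniformly over $\C$.

The other $n'=(1-o(1))n$ nodes form a network independent of the pilot, and \eqref{eq:dir} remains true with $\sqrt{n'}$ in place of $\sqrt n$. Apply the MP test to this network with $\tau_0=\hat\tau$. Given the pilot, it has level $\gamma$ whenever $P=Q$. Theorem \ref{thm:gen} (II) holds for every sequence of reference points $\tau_0$, and hence uniformly in $\tau_0$. So the power tends to one uniformly over $\C$. Finally let $\gamma\to0$ slowly. \qed

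\medskip
\noindent{\it Proof of Proposition \ref{prop:asy}.} Let $\lambda=a\sqrt\alpha$ with $a$ fixed and $\alpha\to\infty$. The left side of the inequality in \eqref{eq:la} is $(1+o(1))a^2q^4/16$, uniformly in $q$. This proves the second claim.

For the first claim, rewrite that inequality as
\[
\lambda-1\le\Big(\frac{4J(q)}{q^2}-1\Big)+\frac{2\alpha}{q^2}\log\Big(1+\frac{\lambda q^2}{2\alpha}\Big).
\]
Let $\lambda\in[1,2]$, $\delta=(2\alpha\log(1/\alpha))^{1/3}$ and $q=y\delta$. By \eqref{eq:J}, the right side is
\[
\delta\Big(\frac{2y}3+\frac1{3y^2}+o(1)\Big),
\]
locally uniformly in $y>0$. The function of $y$ has minimum one, at $y=1$. Both terms on the right side of the inequality are nonnegative, the first is at least $cq$ on $(0,1]$, and the second decreases in $q$. So very large and very small $y$ do not affect the infimum, which is $(1+o(1))\delta$. \qed

\subsection{Proof of Theorem \ref{thm:strong}}

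Along any subsequence, the proof of Theorem \ref{thm:eval} gives a profile with $\lambda(D)=\lambda_*$ and $D'(0+)=0$. Use this profile in the proof of Theorem \ref{thm:gen} (I).

Let $\Sigma=\E[g\otimes g\mid A]$, which has trace one, and let $u$ be a leading unit eigenvector of $\Sigma$. The estimator $(u|Y)u/\sqrt{ns}$ of $g$ has mean squared error $1-\E(u|g)^2+1/(ns)$, which is at least $1-e_n(s)$. Therefore
\[
\E(g|g')^2=\E\operatorname{tr}\Sigma^2\le\E(u|g)^2\le e_n(s)+\frac1{ns}.
\]
By \eqref{eq:est}, $(g|g')\to0$ in probability. Apply \eqref{eq:bayes} and \eqref{eq:second} to the event $\{|(g|g')|\le r_0\}$, and let $n\to\infty$ and then $r_0\to0$. Since $N\sup_g\|w_g\|^2\to0$, we obtain $\limsup\E\min(L,3)\le1$. Also $\E[1/L]\le1$.

The function $\min(y,3)+1/y-2$ is nonnegative on $(0,\infty)$ and bounded away from zero outside each neighborhood of one. So $L\to1$ in probability, and $\Risk\ge\E\min(1,1/L)\to1$. Every subsequence has a further subsequence on which this holds, and $\Risk\le1$ always. \qed

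\subsection{Proof of Corollary \ref{cor:free}}

List all pairs $(f_j,t_j)$, $j\ge1$, in which $t_j>1$ is rational and $f_j$ is a step function with finitely many rational breakpoints and rational values. Set aside pilot nodes as above. Standardize $f_j$ by its pilot mean and variance, and apply it to the weights among the remaining nodes. Let $p_j$ be the $p$-value of the MP test for the transformed weights, with reference law $N(0,1)$, the identity map as the only direction, and strength parameter $t_j$. Put $p_j=1$ if the pilot variance is zero. Reject when $p_j\le2^{-j}\gamma$ for some $j$. By a union bound, this test has level $\gamma$.

The $f_j$ are dense in $L^2(\mu)$ for every law $\mu$ on $\R$. Under the stated alternative, there is therefore a $j$ such that the $\mu$-correlation $\varrho$ of $f_j$ and $g$ is positive and $t_j<\lambda\varrho^2$. The pilot mean and variance of $f_j$ converge in probability to their values under $\mu$. So, for a suitable $\epsilon_n\to0$ and with probability tending to one, the transformed laws are admissible and have strength $\lambda\varrho^2$. A single direction has $\lambda_*=1<t_j$, and Theorem \ref{thm:gen} (II) gives $p_j\to0$ in probability. \qed

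\end{document}
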